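# Attainable pointwise almost complete rates for functional relative error regression with a known single index under quasi-association

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider relative error regression at a fixed curve in a functional single-index model with known index and α-Hölder link, 0 < α ≤ 1. The data are quasi-associated, and their covariances decay polynomially with exponent $a>1$. Near the target curve, the response is smaller than $s$ in modulus with probability $O(s^p)$, $p>2$, and a product bound holds for pairs. We prove a deviation inequality for a median of clipped k-nearest neighbor (k-NN) estimators computed on consecutive time blocks. For small-ball probabilities of order $t^\nu$ and a sufficiently large model constant, we then characterize the nonincreasing sequences that are almost complete rates of some estimator under every law of the model. The median attains all of them. The criterion contains a series test in which dependence and small responses interact. For $\alpha=\nu=1$, the rate $(\log n/n)^{1/3}$ is attainable if and only if $p>4$ and $a\ge4$.

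**Keywords:** functional single-index model; relative error regression; k-nearest neighbors; almost complete convergence; quasi-association; lower bounds

**Mathematics Subject Classification:** 62G08, 62G20, 62G35, 62R10

## 1. Introduction

Functional data analysis deals with samples of curves, often recorded one after another in time. Nonparametric regression on such data suffers from the small probability of balls in infinite dimension [2]. The functional single-index model [3] avoids this difficulty by letting the curve act through one projection.

When errors matter in proportion to the response $W$, a natural predictor is the ratio of the conditional means of $W^{-1}$ and $W^{-2}$ [4]. Its kernel estimation was studied in [5], and in [6] for functional covariates. A k-NN version appears in [7]. Since the response is inverted, values near zero act as heavy tails.

For independent functional data, k-NN rates are given in [8], and in [9] for the single-index model. Ben-Hamou and Guyader [10] obtained optimal deviation bounds for medians of k-NN estimators, with independent data and finite noise variance. Optimal mean estimation without a variance is treated in [11]. Recent work on dependent data covers median-of-means methods [12] and neighbor radii [13] under strong mixing, as well as rates in probability for spatial functional k-NN regression with sub-Gaussian errors [14].

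Quasi-association [15, 16] controls only covariances of Lipschitz functions and does not imply mixing. Relative error regression under association-type dependence was considered in [17], and quasi-associated single-index regression in [18, 19]. The closest result is Theorem 3.4 of Alshahrani and Bouabsa [1]. Assuming exponentially decaying covariances and $\mathbb E\exp(W^{-2})<\infty$, they state the k-NN rate

$$
O\big(\phi^{-1}(k/n)^\alpha\big)+O_{a.co.}\Big(\sqrt{n^\gamma\log n/k^d}\Big),\qquad 0<\gamma<1, \tag{1.1}
$$

where $\phi$ is the small-ball function. The exponent $d$ is not defined there. Their evaluation of the mean kernel weight requires $d=1$, and we read it so. As usual, $Y_n=O_{a.co.}(\delta_n)$ means that $\sum_n\mathbb P(|Y_n|>C\delta_n)<\infty$ for some $C$.

As in that theorem, we work at a fixed curve with a known index. We assume polynomial covariance decay, local polynomial lower tails for responses and pairs of responses, and a Lipschitz kernel such as the Epanechnikov kernel. Our results are as follows.

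- Theorem 3.1 gives a deviation bound for a block median of clipped versions of the estimator of [1]. It holds for every covariance exponent $a>1$ and every tail exponent $p>2$.
- Theorem 3.2, the main result, determines all attainable nonincreasing almost complete rates when $\phi(t)=t^\nu$ and the model constant is large enough. There is no logarithmic gap. If a rate violates the criterion, then every estimator misses it under some *single* law that does not depend on $n$.
- Proposition 3.4 removes the factor $n^\gamma$ from (1.1) under fast covariance decay and a large enough $p$. It also shows that the estimator of [1] has to be modified when $p\le4$.

We know of no earlier characterization of this kind under quasi-association.

Section 2 defines the model and the estimators, and Section 3 contains the results. Section 4 states the tools and Section 5 gives the proofs. Sections 6 and 7 discuss the scope of the results.

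## 2. Model and estimator

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_l)$. The pairs $(Z_i,W_i)\in H\times\mathbb R$ are identically distributed and have square-integrable coordinates.

### 2.1. Quasi-association

All Lipschitz constants refer to the $\ell^1$ norm. Put $V_i^d=(\langle Z_i,e_1\rangle,\dots,\langle Z_i,e_d\rangle,W_i)$. Let $\lambda^d_{i,j}$ be the sum of the absolute values of the entries of the cross-covariance matrix of $V_i^d$ and $V_j^d$, and let $\lambda_{i,j}=\sup_d\lambda_{i,j}^d$.

**Definition 2.1** ([15, 16]). *The sequence is quasi-associated if, for every $d$, all disjoint finite sets $I,J$ and all bounded Lipschitz $f,g$,*

$$
|\operatorname{Cov}(f(V_i^d,i\in I),g(V_j^d,j\in J))|\le \operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda^d_{i,j}.
$$

This property is assumed throughout.

### 2.2. Single-index model and semi metric

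Fix $z\in H$ and a known index $\theta$ with $\|\theta\|=1$. Set $X_i=\langle\theta,Z_i-z\rangle$ and $U_i=|X_i|$. We omit the subscript for a generic observation. The target is

$$
r_\theta(z)=r(0),\qquad r(x)=\frac{\mathbb E(W^{-1}\mid X=x)}{\mathbb E(W^{-2}\mid X=x)}.
$$

If the corresponding ratio given $Z$ depends only on $\langle\theta,Z\rangle$, as in [1], it equals $r(X)$.

### 2.3. Relative error regression estimators

For $b\ge0$, define the clipped inverse $v_b(w)=w/\max(w^2,b^2)$. For a finite index set $B$, let $T_{B,\ell}$ be the $\ell$-th smallest of the $U_i$, $i\in B$, and put

$$
\widehat r_{B,\ell,b}=\frac{\sum_{i\in B}v_b(W_i)\,L(U_i/T_{B,\ell})}{\sum_{i\in B}v_b(W_i)^2L(U_i/T_{B,\ell})}.
$$

Undefined expressions are set to zero. The estimator of [1] is $\widehat r_k=\widehat r_{\{1,\dots,n\},k,0}$.

Let $m_0=\lceil\log n\rceil$ and $m=16m_0$. Let $B_1,\dots,B_m$ be consecutive blocks of $\lfloor n/m\rfloor$ indices. Our estimator is

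$$
\widetilde r_{k,b}=\operatorname{median}\big\{\widehat r_{B_j,\lceil k/m\rceil,b}:1\le j\le m\big\}.
$$

It uses about $k$ neighbors in total.

## 3. Assumptions and main results

### 3.1. The block median estimator: almost complete convergence

Fix $0<\alpha\le1$, $\nu>0$, $p>2$, $a>1$ and $K\ge1$. Let $\phi$ be an increasing homeomorphism of $[0,1]$ that is regularly varying at $0$ with index $\nu$. The following bounds are required for all $0<t\le1$, $s,s'\in(0,\infty]$ and $i\ne j$.

**(A1)** $L:[0,\infty)\to[0,1]$ is Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. Its derivative has bounded variation.

**(A2)** $K^{-1}\phi(t)\le\mathbb P(U\le t,|W|\le K)\le\mathbb P(U\le t)\le K\phi(t)$.

**(A3)** $\mathbb P(U\le t,|W|\le s)\le K\phi(t)s^p$.

**(A4)** $\mathbb P(U_i\le t,U_j\le t,|W_i|\le s,|W_j|\le s')\le K\phi(t)^2(s\wedge1)^p(s'\wedge1)^p$.

**(A5)** $\lambda_{i,j}\le K|i-j|^{-a}$.

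**(A6)** $|r(0)|\le K$, and $|r(x)-r(x')|\le K|x-x'|^\alpha$ on $[-1,1]$.

For $1\le k\le n$ and $0<b<1$, write

$$
G=\frac kn,\qquad h=\phi^{-1}(G),\qquad \sigma^2(b)=1+\int_b^1s^{p-5}\,ds,
$$

$$
\mathcal E_n=h^\alpha+b^{p-2}+\sigma(b)\sqrt{\frac{\log n}{k}}+(Gh)^{-1/a}\sqrt{\frac{\log n}{n}},\qquad
\pi_n(\delta)=\frac{n^{-a}}{[\delta\,G\,b^2(h\wedge b)]^2}.
$$

The order of $\sigma^2(b)$ is $1$, $\log(e/b)$ or $b^{p-4}$ according as $p>4$, $p=4$ or $p<4$.

**Theorem 3.1.** *Assume (A1)–(A6). There are $C,\delta_0>0$, depending only on $L,\phi,\alpha,p,a,K$, with the following property. If $n\ge3$, $\mathcal E_n\le\delta\le\delta_0$ and $\pi_n(\delta)\le n^{-1/2}$, then*

$$
\mathbb P\big(|\widetilde r_{k,b}-r_\theta(z)|>C\delta\big)\le C\big(n^{-2}+\pi_n(\delta)\big). \tag{3.1}
$$

*In particular, whenever the following rate tends to zero,*

$$
\widetilde r_{k,b}-r_\theta(z)=O_{a.co.}\Big(\mathcal E_n+\frac{n^{(1-a)/2}\log n}{G\,b^2(h\wedge b)}\Big). \tag{3.2}
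$$

### 3.2. Commentary on hypotheses (A1)–(A6)

Assumption (A1) covers the Epanechnikov kernel used in [1]. It excludes kernels with a jump at $1$, which a literal reading of hypothesis (A1) of [1] would require. In (A2), the restriction $|W|\le K$ keeps the denominator away from zero.

Condition (A3) holds if $\mathbb E(|W|^{-p}\mid X)$ is bounded on $\{|X|\le1\}$. It allows gamma or Weibull multiplicative errors of shape $p$, and lognormal errors, none of which has an exponential inverse moment. Being local, it follows from a conditional version of the moment assumption of [1], but not from the unconditional one.

The case $s=s'=\infty$ of (A4) is the joint concentration hypothesis of [1]. The full condition also limits the clustering of small responses. Finally, (A5) replaces exponential decay by any summable power.

### 3.3. The attainable rates

Let $\phi(t)=t^\nu$ and let $L$ satisfy (A1). Denote by $\mathcal P$ the class of all models $(\theta,P)$ that are quasi-associated and satisfy (A2)–(A6). An estimator is any measurable function of $\theta$ and the first $n$ observations. Put

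$$
\kappa=\frac\nu\alpha+\frac p{p-2}+\max\Big\{\frac1\alpha,\frac1{p-2}\Big\}.
$$

**Theorem 3.2.** *Let $\dim H\ge3$ and $K\ge K_0(\alpha,\nu,p,a)$. For a nonincreasing sequence $\delta_n\in(0,1)$ tending to zero, the following are equivalent.*

*(a) Some estimator $r_n$ satisfies $r_n-r_\theta(z)=O_{a.co.}(\delta_n)$ under each model in $\mathcal P$, with a constant that may depend on the model.*

*(b) The following three conditions hold:*

$$
\liminf_{n\to\infty}\frac{n\,\delta_n^{2+\nu/\alpha}}{\sigma^2(\delta_n^{1/(p-2)})\log n}>0, \tag{R1}
$$

$$
\liminf_{n\to\infty}\frac{n\,\delta_n^{2+2(\nu+1)/(a\alpha)}}{\log n}>0, \tag{R2}
$$

$$
\sum_{n\ge1}n^{-a}\delta_n^{-2\kappa}<\infty. \tag{R3}
$$

*(c) With $k=\lceil n\delta_n^{\nu/\alpha}\rceil$ and $b=\delta_n^{1/(p-2)}$, there is $C$ such that*

$$
\sum_{n\ge3}\ \sup_{\mathcal P}\ \mathbb P\big(|\widetilde r_{k,b}-r_\theta(z)|>C\delta_n\big)<\infty.
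$$

We call such a sequence *attainable*.

**Corollary 3.3.** *In the setting of Theorem 3.2, the rate $n^{-\beta}$, $\beta>0$, is attainable if and only if $\beta<\beta_*$, where*

$$
\frac1{\beta_*}=\max\Big\{2+\frac\nu\alpha,\ \ \frac p{p-2}+\frac\nu\alpha,\ \ 2+\frac{2(\nu+1)}{a\alpha},\ \ \frac{2\kappa}{a-1}\Big\}.
$$

*For $\alpha=\nu=1$, the rate $(\log n/n)^{1/3}$ is attainable if and only if $p>4$ and $a\ge4$.*

The last statement of this section gives the direct comparison with (1.1).

**Proposition 3.4.** *(a) Assume (A1)–(A3) and (A6) with $p>4$, and (A4) only for $s=s'=\infty$. Assume (A5) for every $a$, with a constant depending on $a$. If $k/n\to0$, $k/\log n\to\infty$ and $b=n^{-1/4}$, then*

$$
\widetilde r_{k,b}-r_\theta(z)=O_{a.co.}\Big(\phi^{-1}(k/n)^\alpha+\sqrt{\log n/k}\Big).
$$

*(b) If moreover $k\ge n^\gamma$ and $p>4+4/\gamma$ for some $\gamma\in(0,1)$, the same rate holds for $\widehat r_k$.*

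*(c) If $2<p\le4$, then $\mathcal P$ contains an i.i.d. model under which $\widehat r_k$ does not converge almost completely to $r_\theta(z)$, whatever the sequence $2\le k_n\le n$.*

## 4. Technical tools

Unless stated otherwise, $C,c>0$ depend only on the fixed parameters. Write $\mathbf V_B=(U_i,W_i)_{i\in B}$ and $\Sigma(B,B')=\sum_{i\in B,i'\in B'}|i-i'|^{-a}$. The first lemma uses the characteristic function argument of Newman [20].

**Lemma 4.1.** *Assume (A5). Let $Y_j=f_j(\mathbf V_{I_j})$ be finitely many bounded Lipschitz functions of disjoint finite sets of observations. Then, for $j\ne j'$,*

$$
|\operatorname{Cov}(Y_j,Y_{j'})|\le K\operatorname{Lip}(f_j)\operatorname{Lip}(f_{j'})\,\Sigma(I_j,I_{j'}). \tag{4.1}
$$

*Suppose that $\operatorname{Lip}(f_j)\le\Lambda$ for all $j$, and let the $Y_j^*$ be independent with the same marginal laws as the $Y_j$. Then, for $y>0$,*

$$
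\mathbb P\Big(\sum_jY_j\ge2y\Big)\le\mathbb P\Big(\sum_jY_j^*\ge y\Big)+\frac{C\Lambda^2}{y^2}\sum_{j<j'}\Sigma(I_j,I_{j'}). \tag{4.2}
$$

By regular variation, we can fix $Q\ge2$ such that, for all small $h$,

$$
L(\tfrac12)\phi(Qh/2)\ge3K\phi(h),\qquad 3K\phi(2h/Q)\le L(\tfrac12)\phi(h). \tag{4.3}
$$

Let $\mathcal T=[h/Q,Qh]$. For a set $B$ of $N$ consecutive indices and $q\in\{0,1,2\}$, put

$$
M_q(t)=\frac1{NG}\sum_{i\in B}L(U_i/t)v_b(W_i)^q,\qquad D_B=\max_q\sup_{t\in\mathcal T}|M_q(t)-\mathbb EM_q(t)|.
$$

Since $|v_b|\le b^{-1}$ and $\operatorname{Lip}(v_b)\le b^{-2}$, these functions of $\mathbf V_B$ satisfy, for $t\in\mathcal T$,

$$
\operatorname{Lip}(M_q(t)),\ \operatorname{Lip}(D_B)\le\frac{C}{NG\,b^2(h\wedge b)}. \tag{4.4}
$$

**Lemma 4.2.** *Assume (A1)–(A3) and (A6). There is $c_0>0$ such that, if $h,b,D_B\le c_0$ and $NG\le\ell\le2NG$, then $T_{B,\ell}\in\mathcal T$ and*

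$$
|\widehat r_{B,\ell,b}-r(0)|\le C(D_B+h^\alpha+b^{p-2}).
$$

**Lemma 4.3.** *Assume (A1)–(A5), let $h$ be small, and put $\Phi(s)=s^{p-2}[Gs^p(h\wedge s)]^{-1/a}$. Then*

$$
(\mathbb ED_B^2)^{1/2}\le C\Big(\frac{\sigma(b)}{\sqrt{NG}}+\frac{\Phi(1)+\log(e/b)\,\Phi(b)}{\sqrt N}\Big). \tag{4.5}
$$

*If $p>4$ and $a\ge a_0(p,\nu)$, then $\mathbb ED_B^2\le C/(NG)$. This second bound needs (A4) only for $s=s'=\infty$.*

Taking the minimum of a joint probability bound and a Lipschitz covariance bound is classical; see [21]. Here it is done on each dyadic level of the response and inside a chaining argument.

We now build the models for the converse, with $\phi(t)=t^\nu$. Slowly switching Markov chains are a known source of lower bounds [22], and superposing scales to obtain a single bad law goes back to individual lower rates [23, Chapter 3].

Let $P_*$ be the law of an independent pair $(X,W)$ in which $X$ is symmetric, $P_*(|X|\le t)=t^\nu$ for $t\le1$, and

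$$
P_*(W=2^{-l})=\mu_l=(1-2^{-p})2^{-lp},\qquad l\ge0.
$$

Thus $(s/2)^p\le P_*(W\le s)\le s^p$ for $s\le1$. Put $J_q=\mathbb E_*W^{-q}$ and $r_*=J_1/J_2$, and fix $l_0$ with $2^{-l_0}\le r_*/2$. Fix a Lipschitz function $\chi:[0,\infty)\to[-1,1]$ that equals $1$ on some $[0,c_\chi]$ with $c_\chi>0$, vanishes on $[1,\infty)$, and satisfies $\int_0^1\chi(u)u^{\nu-1}du=0$.

A *scheme* consists, for each $j\ge1$, of numbers $h_j\in(0,1]$, $R_j\ge1$ and $0\le\rho_j^0<\rho_j^1\le1$, and a finitely supported nonnegative sequence $(u_{j,l})_{l\ge l_0}$. Writing $[w]$ for the unit mass at $w$, define

$$
\Delta_j=\chi(|x|/h_j)P_*(dx)\otimes\sum_lu_{j,l}\,\mu_{l+1}\big([2^{-l-1}]-[2^{-l}]\big),
$$

$$
\gamma_j=(\rho_j^1-\rho_j^0)\sum_lu_{j,l}2^{-l(p-2)},\qquad \omega_j=h_j^\nu\sum_lu_{j,l}2^{-lp}(h_j\wedge2^{-l}).
$$

We require the following for all $l$, $t>0$ and $s\ge1$, with $C_0=C_0(\alpha,\nu,p,a)$.

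**(B1)** $\sum_ju_{j,l}\le1/4$.

**(B2)** $\sum_j\gamma_jh_j^{-\alpha}\mathbf 1\{c_\chi h_j\le t\le h_j\}\le C_0$.

**(B3)** $\sum_j\omega_j^2\,e^{-s/R_j}\max_{\rho\in\{\rho_j^0,\rho_j^1\}}\rho(1-\rho)\le C_0s^{-a}$.

For $\epsilon\in\{0,1\}^{\mathbb N}$, take independent stationary chains $(S_i^j)_{i\ge1}$ on $\{0,1\}$. At each step, chain $j$ is redrawn from the Bernoulli$(\rho_j^{\epsilon_j})$ law with probability $1/R_j$, and otherwise keeps its value. Given all the chains, let the $(X_i,W_i)$ be independent with laws

$$
P_*+\sum_j(S_i^j-\rho_j^0)\Delta_j. \tag{4.6}
$$

**Lemma 4.4.** *Assume (B1)–(B3). There is a stationary Gaussian sequence $\Gamma_i\in\mathbb R^2$, independent of the above and with law free of $\epsilon$, such that*

$$
Z_i=z+\Gamma_i^1e_1+\Gamma_i^2e_2+X_ie_3,\qquad\theta=e_3,
$$

*defines a model $P_\epsilon\in\mathcal P$ for $K\ge K_0(\alpha,\nu,p,a)$. Its target $r_\epsilon(0)$ is continuous in $\epsilon$ for the product topology. So is the law of the first $n$ observations, in total variation. Switching $\epsilon_j$ changes $r_\epsilon(0)$ by at least $c\gamma_j$.*

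## 5. Proofs

**Proof of Theorem 3.1.** Write $N=\lfloor n/m\rfloor$, $\omega=\delta Gb^2(h\wedge b)$ and $\pi=\pi_n(\delta)=n^{-a}\omega^{-2}$. If $\delta_0$ is small, then $h$, $b$ and $\log n/k$ are small. In particular, $N\ge n/(2m)$ and $NG\le\lceil k/m\rceil\le2NG$.

*Step 1: One block.* From $\pi\le1$ we get $b^{-6}\le n^a$, so $\log(e/b)\le C\log n$. Since $b^{p-2}\le\delta$,

$$
\Phi(b)=(b^{p-2})^{1-1/a}[Gb^2(h\wedge b)]^{-1/a}\le\delta\omega^{-1/a}=\delta\sqrt n\,\pi^{1/(2a)}.
$$

The term containing $\Phi(b)$ in (4.5) is therefore at most $C\delta(\log n)^{3/2}n^{-1/(4a)}\le C\delta$. The other terms are at most $C\mathcal E_n$. Hence $\mathbb ED_{B_j}\le C\delta$.

Choose $C_1$ so large that $Y_j=\min\{1,D_{B_j}/(C_1\delta)\}$ has mean at most $e^{-32}$, and then require $C_1\delta_0\le c_0$. By (4.4), $\operatorname{Lip}(Y_j)\le\Lambda=C/(N\omega)$. By Lemma 4.2, the $j$-th block estimator is within $C_2\delta$ of $r(0)$ whenever $Y_j<1$. On the event

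$$
\Omega=\{|\widetilde r_{k,b}-r(0)|>C_2\delta\},
$$

we thus have $\sum_jY_j\ge m/2$.

*Step 2: One class of blocks.* Divide the blocks into eight consecutive groups of equal size, and split each group according to the parity of $j$. This gives 16 classes of $m_0$ blocks. For a class $\mathcal C$, let $\overline Y_{\mathcal C}$ be the average of its $Y_j$, and put $F_{\mathcal C}=\min\{1,(8\overline Y_{\mathcal C}-1)_+\}$.

Since $\mathbb Ee^{32Y_j}\le1+e^{32}\mathbb EY_j\le2$, independent copies satisfy

$$
\mathbb P\Big(\sum_{j\in\mathcal C}Y_j^*\ge m_0/16\Big)\le e^{-2m_0}2^{m_0}\le n^{-1}.
$$

Two blocks of one class are at distance at least $N$, so $\Sigma(B_j,B_{j'})\le N^{2-a}$. Inequality (4.2) with $y=m_0/16$ gives

$$
\mathbb EF_{\mathcal C}\le\mathbb P(\overline Y_{\mathcal C}\ge1/8)\le n^{-1}+C\Lambda^2N^{2-a}\le n^{-1}+C\pi(\log n)^a.
$$

*Step 3: Two distant classes.* On $\Omega$ we have $\sum_{\mathcal C}\overline Y_{\mathcal C}\ge8$. As $5+11/4<8$, at least six classes have $\overline Y_{\mathcal C}\ge1/4$, that is, $F_{\mathcal C}=1$. They occupy at least three groups, so two of them lie in nonadjacent groups.

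Classes $\mathcal C,\mathcal C'$ in nonadjacent groups are at distance at least $2m_0N\ge n/16$. Also $\operatorname{Lip}(F_{\mathcal C})\le8\Lambda/m_0$. By (4.1),

$$
\mathbb E(F_{\mathcal C}F_{\mathcal C'})\le\big(n^{-1}+C\pi(\log n)^a\big)^2+C(\Lambda/m_0)^2(m_0N)^2n^{-a}\le C(n^{-2}+\pi),
$$

where we used $\pi(\log n)^{2a}\le C$. Summing over the pairs of classes proves (3.1). If $\delta$ is the rate in (3.2), then $\pi\le1/(n\log^2n)$, and (3.2) follows. □

**Proof of Lemma 4.1.** Replace $U_i$ by $|\sum_{l\le d}\langle\theta,e_l\rangle\langle Z_i-z,e_l\rangle|$, which is a 1-Lipschitz function of the first $d$ coordinates. Definition 2.1 and dominated convergence as $d\to\infty$ give (4.1).

Put $S=\sum Y_j$ and $S^*=\sum Y_j^*$. Apply (4.1) to the real and imaginary parts of $\exp(\mathrm it\sum_{j<j'}Y_j)$ and $\exp(\mathrm itY_{j'})$. Telescoping over $j'$ gives

$$
|\mathbb Ee^{\mathrm itS}-\mathbb Ee^{\mathrm itS^*}|\le4Kt^2\Lambda^2\sum_{j<j'}\Sigma(I_j,I_{j'}).
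$$

Fix a smooth $F$ with $\mathbf 1_{[2,\infty)}\le F\le\mathbf 1_{[1,\infty)}$. Since $F'$ is smooth with compact support, there is a Schwartz function $\Psi$ such that $F(s)=\int(e^{\mathrm its}-1)(\mathrm it)^{-1}\Psi(t)\,dt$. Consequently,

$$
|\mathbb EF(S/y)-\mathbb EF(S^*/y)|\le\frac{4K\Lambda^2}{y^2}\sum_{j<j'}\Sigma(I_j,I_{j'})\int|t\Psi(t)|\,dt.
$$

This proves (4.2). □

**Proof of Lemma 4.2.** By (A2) and (4.3), $\mathbb EM_0(Qh)\ge3$ and $\mathbb EM_0(2h/Q)\le L(\frac12)/3$. If $D_B\le L(\frac12)/3$, then

$$
\#\{i\in B:U_i\le Qh\}\ge NG\,M_0(Qh)\ge2NG\ge\ell,
$$

$$
\#\{i\in B:U_i\le h/Q\}\le NG\,M_0(2h/Q)/L(\tfrac12)<\ell.
$$

Thus $T_{B,\ell}\in\mathcal T$. For $t\in\mathcal T$ and small $b,h$, (A2) and (A3) give

$$
\mathbb EM_2(t)\ge\frac{L(\frac12)}{K^2G}\,\mathbb P(U\le t/2,\ b<|W|\le K)\ge\frac{L(\frac12)}{K^2}\big(K^{-1}-Kb^p\big)\frac{\phi(t/2)}{\phi(h)}\ge c.
$$

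Summing (A3) over dyadic shells, and using $p>2$, we get

$$
\mathbb E[W^{-2};U\le Qh]\le CG,\qquad \mathbb E[W^{-2};U\le Qh,|W|<b]\le CGb^{p-2}.
$$

The definition of $r$ and (A6) yield

$$
\big|\mathbb E[L(U/t)(W^{-1}-r(0)W^{-2})]\big|=\big|\mathbb E[L(U/t)(r(X)-r(0))W^{-2}]\big|\le CGh^\alpha.
$$

Moreover, $|v_b(w)^q-w^{-q}|\le2w^{-2}\mathbf 1\{|w|<b\}$ for $q=1,2$. Therefore

$$
|M_1(t)-r(0)M_2(t)|\le C(D_B+h^\alpha+b^{p-2}),\qquad M_2(t)\ge c-D_B.
$$

Take $t=T_{B,\ell}$ and divide. □

**Proof of Lemma 4.3.** *Step 1: Levels of the response.* Fix $q$ and let $g=v_b^q$. Put $s_l=\max(2^{-l},b)$ for $0\le l\le\lceil\log_2(1/b)\rceil$. Then $g=\sum_lg_l$, where $g_0=v_1^q$ and $g_l=v_{s_l}^q-v_{s_{l-1}}^q$. We have $|g_l|\le2s_l^{-2}$ and $\operatorname{Lip}(g_l)\le4s_l^{-3}$. For $l\ge1$, $g_l$ vanishes outside $[-2s_l,2s_l]$.

Set

$$
A_l=Gs_l^{p-2},\qquad \Lambda_l=\frac{1}{s_l^{2}(h\wedge s_l)},\qquad \mathbf 1_i=\mathbf 1\{U_i\le Qh\}.
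$$

By (A2)–(A4), for $i\ne i'$,

$$
\mathbb E\,\mathbf 1_i|g_l(W_i)|\le CA_l,\qquad \mathbb E\,\mathbf 1_i\mathbf 1_{i'}|g_l(W_i)g_{l'}(W_{i'})|\le CA_lA_{l'}. \tag{5.1}
$$

Integrating (A3) also gives $\mathbb E\,\mathbf 1_ig(W_i)^2\le CG\sigma^2(b)$.

*Step 2: Increments in the radius.* For $\eta\in\{1,\frac12,\frac14,\dots\}$, divide $\mathcal T$ into $1/\eta$ equal intervals with endpoints $t_j$. Put $f_j(u)=L(u/t_j)-L(u/t_{j-1})$. These functions vanish beyond $Qh$ and satisfy $|f_j|\le C\eta$. Hence

$$
\sum_j|f_j(u)f_j(u')|\le C\eta. \tag{5.2}
$$

For signs $\xi_j$, let $f_\xi=\sum_j\xi_jf_j$. Almost everywhere, $|f_\xi'(u)|$ is bounded by the total variation on $\mathcal T$ of $t\mapsto t^{-1}L'(u/t)$, which is at most $C/h$. So $\operatorname{Lip}(f_\xi)\le C/h$ and $|f_\xi|\le C$. The function $f_\xi(u)g_l(w)$ thus has Lipschitz constant at most $C\Lambda_l$.

For $i\ne i'$, consider

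$$
\sum_j\operatorname{Cov}\big(f_j(U_i)g_l(W_i),\ f_j(U_{i'})g_{l'}(W_{i'})\big).
$$

By (5.1) and (5.2), its modulus is at most $C\eta A_lA_{l'}$. It also equals the average, over all choices of signs, of the single covariance with $f_\xi$ in place of $f_j$. By (4.1), its modulus is then at most $C\Lambda_l\Lambda_{l'}|i-i'|^{-a}$.

For $x,y>0$, comparison with an integral gives $\sum_{s\ge1}\min(x,ys^{-a})\le\frac a{a-1}x^{1-1/a}y^{1/a}$. Adding the diagonal terms, we obtain

$$
\sum_j\operatorname{Var}\big(M_q(t_j)-M_q(t_{j-1})\big)\le C\eta^{1-1/a}\mathcal V,
$$

where

$$
\mathcal V=\frac{G\sigma^2(b)+\big(\sum_lA_l^{1-1/a}\Lambda_l^{1/a}\big)^2}{NG^2}.
$$

The same argument with one function gives $\operatorname{Var}M_q(h/Q)\le C\mathcal V$.

Each dyadic point of $\mathcal T$ is reached from $h/Q$ using at most one increment per partition. The process $M_q$ is continuous, and $\sum_\eta\eta^{(1-1/a)/2}<\infty$. Minkowski's inequality now yields $\mathbb ED_B^2\le C\mathcal V$.

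*Step 3: Summation over levels.* We have $A_l^{1-1/a}\Lambda_l^{1/a}=G\Phi(s_l)$, and

$$
\Phi(s)=\max\big\{(Gh)^{-1/a}s^{p-2-p/a},\ G^{-1/a}s^{p-2-(p+1)/a}\big\}.
$$

Sum each of these two powers over the $s_l$. If its exponent is positive, the sum is at most $C\Phi(1)$. Otherwise it is at most $C\log(e/b)\Phi(b)$. This proves (4.5).

For the last assertion, choose $\vartheta\in(0,1)$ with $p'=p(1-\vartheta)/2>2$. For $t=Qh$, the probability in (A4) is at most

$$
C\min\{G^2,G(s\wedge1)^p,G(s'\wedge1)^p\}\le CG^{1+\vartheta}(s\wedge1)^{p'}(s'\wedge1)^{p'}.
$$

So (5.1) and Step 2 hold with $A_l=G^{(1+\vartheta)/2}s_l^{p'-2}$. Regular variation gives $h\ge G^{2/\nu}$ for small $h$. For large $a$, it follows that

$$
\sum_lA_l^{1-1/a}\Lambda_l^{1/a}\le G^{(1+\vartheta)(1-1/a)/2-2/(\nu a)}\sum_ls_l^{(p'-2)(1-1/a)-3/a}\le C\sqrt G.
$$

Since $\sigma$ is bounded, $\mathcal V\le C/(NG)$. □

**Proof of Lemma 4.4.** *Step 1: Marginals and target.* Both marginals of $\Delta_j$ vanish. By (B1), the measure (4.6) is a probability law whose density with respect to $P_*$ lies in $[\frac12,\frac32]$. This gives (A2)–(A4). It also shows that the sequence $(W_i)$ on its own is i.i.d.

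The regression function is

$$
r_\epsilon(x)=\frac{J_1+\sum_j\epsilon_j\beta_{1,j}\chi(|x|/h_j)}{J_2+\sum_j\epsilon_j\beta_{2,j}\chi(|x|/h_j)},\qquad
\beta_{q,j}=(2^q-1)(\rho_j^1-\rho_j^0)\sum_lu_{j,l}\mu_{l+1}2^{ql}.
$$

The numerator lies in $[J_1/2,3J_1/2]$ and the denominator in $[J_2/2,3J_2/2]$, so $r_*/3\le r_\epsilon\le3r_*$. Moreover, $\beta_{2,j}$ is a constant multiple of $\gamma_j$, and $\beta_{1,j}\le r_*\beta_{2,j}/6$. Switching $\epsilon_j$ from $0$ to $1$ therefore lowers the target by at least

$$
\frac{r_\epsilon(0)\beta_{2,j}-\beta_{1,j}}{3J_2/2}\ge c\gamma_j.
$$

By (B1), $\sum_j\gamma_j$ and $\sum_j\|\Delta_j\|_{TV}$ are finite. This proves both continuity assertions, and the continuity of $r_\epsilon$ in $x$. By (B2), $r_\epsilon$ is locally Lipschitz away from $0$, with $|r_\epsilon'(x)|\le C|x|^{\alpha-1}$ almost everywhere. Hence (A6) holds.

*Step 2: Lipschitz covariances.* For Lipschitz $f$,

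$$
\Big|\int f\,d\Delta_j\Big|\le2\operatorname{Lip}(f)\,\omega_j. \tag{5.3}
$$

Indeed, on level $l$ we may use $|f(x,2^{-l-1})-f(x,2^{-l})|\le2^{-l}\operatorname{Lip}(f)$. Alternatively, since $\chi(|X|/h_j)$ has mean zero, we may replace $f(x,w)$ by $f(x,w)-f(0,w)$, whose modulus is at most $h_j\operatorname{Lip}(f)$ for $|x|\le h_j$.

A chain with parameters $(\rho,R)$ can be generated from independent uniform variables $\upsilon_i$ by

$$
S_1=\mathbf 1\{\upsilon_1\le\rho\},\qquad S_i=\mathbf 1\{\upsilon_i\le\rho/R+(1-1/R)S_{i-1}\}.
$$

Its covariance at lag $s$ is $\rho(1-\rho)(1-1/R)^s$. All the $S_i^j$ are nonincreasing functions of independent variables. They are therefore associated [24]: any two nondecreasing functions of them have nonnegative covariance.

Let $f$ and $g$ be Lipschitz functions of the $(X_i,W_i)$ over disjoint finite sets $I$ and $I'$. Let $\bar f$ and $\bar g$ be their conditional means given the chains, so that $\operatorname{Cov}(f,g)=\operatorname{Cov}(\bar f,\bar g)$. First keep only finitely many chains. Put $f^\circ=2\operatorname{Lip}(f)\sum_{i\in I}\sum_j\omega_jS_i^j$, and define $g^\circ$ likewise.

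By (5.3), $f^\circ\pm\bar f$ and $g^\circ\pm\bar g$ are nondecreasing. As in [20], association gives $|\operatorname{Cov}(\bar f,\bar g)|\le\operatorname{Cov}(f^\circ,g^\circ)$. Use (B3), and let the number of chains tend to infinity. With $c_*=2C_0$, we get

$$
|\operatorname{Cov}(f,g)|\le2c_*\operatorname{Lip}(f)\operatorname{Lip}(g)\,\Sigma(I,I'). \tag{5.4}
$$

*Step 3: Quasi-association.* Let $\Gamma$ be centered, with $\operatorname{Var}\Gamma_i=4c_*(\sum_{s\ge1}s^{-a})\,\mathrm{Id}$ and

$$
\operatorname{Cov}(\Gamma_i,\Gamma_{i'})=c_*|i-i'|^{-a}\,\mathsf H\quad(i\ne i'),\qquad \mathsf H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Such a sequence exists by diagonal dominance. For a centered Gaussian vector $Y$ with covariance matrix $\mathsf S$, an independent copy $Y'$, and Lipschitz $f,g$, the interpolation identity [25] reads

$$
\operatorname{Cov}(f(Y),g(Y))=\int_0^1\mathbb E\big[\nabla f(Y)^\top\mathsf S\,\nabla g(tY+\sqrt{1-t^2}\,Y')\big]dt. \tag{5.5}
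$$

Let $f,g$ be as in Definition 2.1, with index sets $I,I'$. With $\mathcal F=\sigma(X_i,W_i:i\ge1)$,

$$
\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid\mathcal F)+\operatorname{Cov}\big(\mathbb E(f\mid\mathcal F),\mathbb E(g\mid\mathcal F)\big).
$$

If $d\le2$, the second term vanishes because the $W_i$ are independent. Identity (5.5) then gives the required inequality.

If $d\ge3$, note that $|u^\top\mathsf Hv|\le2\|u\|_\infty\|v\|_\infty$. By (5.5) and (5.4), each term is at most $2c_*\operatorname{Lip}(f)\operatorname{Lip}(g)\Sigma(I,I')$ in modulus. The four entries of $\mathsf H$ give $\lambda^d_{i,i'}\ge4c_*|i-i'|^{-a}$, so the inequality of Definition 2.1 holds again.

Finally, (5.4) applied to the bounded coordinates $X$ and $W$ gives $\lambda_{i,i'}\le12c_*|i-i'|^{-a}$, which is (A5). □

**Proof of Theorem 3.2.** Clearly (c) implies (a).

*Step 1: (b) implies (c).* By (R1), $n\delta_n^{\nu/\alpha}\to\infty$, so $h\sim\delta_n^{1/\alpha}$. Conditions (R1) and (R2) give $\mathcal E_n\le C_3\delta_n$ for large $n$, where $C_3\ge1$ depends on the sequence. Also $\pi_n(C_3\delta_n)\le n^{-a}\delta_n^{-2\kappa}$. By monotonicity and (R3),

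$$
n(2n)^{-a}\delta_n^{-2\kappa}\le\sum_{i=n}^{2n}i^{-a}\delta_i^{-2\kappa}\to0.
$$

So $\pi_n(C_3\delta_n)=o(1/n)$, and Theorem 3.1 applies for large $n$, uniformly over $\mathcal P$. Its bound is summable by (R3).

*Step 2: A criterion that excludes (a).* The affinity of two laws is $\int dP\wedge dP'$. It cannot decrease under a Markov kernel, and it is at least $\frac12e^{-\mathrm{KL}(P,P')}$ [26, Lemma 2.6].

Suppose that we have a scheme satisfying (B1)–(B3), disjoint intervals $[n_j,2n_j)$, and numbers $\tau_j$ with

$$
\gamma_j/\delta_{n_j}\to\infty,\qquad\sum_jn_j\tau_j=\infty. \tag{5.6}
$$

Suppose also that, whenever $\epsilon$ and $\epsilon'$ differ only at $j$ and $n<2n_j$, the laws of the first $n$ observations have affinity at least $\tau_j$. We claim that (a) fails.

Assume that $r_n$ satisfies (a). For integers $M\ge1$, put

$$
p_{n,M}(\epsilon)=P_\epsilon\big(|r_n-r_\epsilon(0)|>M\delta_n\big).
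$$

By Lemma 4.4 and Fatou's lemma, this function is lower semicontinuous. The sets $\{\epsilon:\sum_np_{n,M}(\epsilon)\le M\}$ are thus closed, and by (a) they cover $\{0,1\}^{\mathbb N}$. By Baire's theorem, one of them contains a cylinder.

For large $j$, coordinate $j$ is free in this cylinder and $c\gamma_j>2M\delta_{n_j}$. If $\epsilon,\epsilon'$ differ only at such a $j$ and $n\in[n_j,2n_j)$, then $r_n$ cannot be within $M\delta_n$ of both targets. Hence $p_{n,M}(\epsilon)+p_{n,M}(\epsilon')\ge\tau_j$. Averaging over the cylinder with independent fair bits gives

$$
M\ge\tfrac12\sum_{j\text{ large}}n_j\tau_j=\infty,
$$

a contradiction. It remains to build such a scheme when one of (R1)–(R3) fails.

*Step 3: Failure of (R1) or (R2).* For integers $n_j$ with $n_{j+1}\ge2n_j$, put

$$
d_j=j2^j\delta_{n_j},\qquad h_j=d_j^{1/\alpha},\qquad b_j=d_j^{1/(p-2)}.
$$

Replacing $\delta_n$ by a fixed multiple changes the ratios in (R1) and (R2) by bounded factors. We can therefore choose $n_j$ so that $d_j\le\frac12$, $b_j\le2^{-l_0}$, and the failing ratio, evaluated at $(n_j,d_j)$, is as small as we wish.

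If (R1) fails, take $\rho_j^0=0$, $\rho_j^1=1$, $R_j=1$ and

$$
u_{j,l}=2^{-j-3}d_j4^l/\sigma^2(b_j),\qquad l_0\le l\le\log_2(1/b_j).
$$

Since $d_jb_j^{-2}=b_j^{p-4}\le2\sigma^2(b_j)$, (B1) holds. The sum of $2^{l(4-p)}$ over this range of $l$ is of exact order $\sigma^2(b_j)$. So $\gamma_j\asymp2^{-j}d_j=j\delta_{n_j}$, which gives (B2). Condition (B3) is trivial, and the $(X_i,W_i)$ are i.i.d. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get, for $n<2n_j$,

$$
\mathrm{KL}\le Cn_jh_j^\nu\sum_lu_{j,l}^22^{-lp}\le Cn_jd_j^{2+\nu/\alpha}/\sigma^2(b_j).
$$

If (R2) fails, take the single nonzero weight $u_{j,l_0}=2^{-j-2}$, and

$$
\rho_j^0=\tfrac12,\qquad\rho_j^1=\tfrac12+d_j,\qquad R_j=h_j^{-2(\nu+1)/a}.
$$

Again $\gamma_j\asymp2^{-j}d_j$, and (B1), (B2) hold. Since $\omega_j^2\le4^{-j}R_j^{-a}$, so does (B3). The two versions of chain $j$ have $\chi^2$ divergence at most $4d_j^2$ initially and $4d_j^2/R_j$ per transition. The sample is obtained from this chain by a Markov kernel free of $\epsilon_j$. Hence

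$$
\mathrm{KL}\le4d_j^2(1+2n_j/R_j)\le1+8n_jd_j^{2+2(\nu+1)/(a\alpha)}.
$$

In both cases we choose $n_j$ so that $\mathrm{KL}\le\frac12\log n_j$. Then (5.6) holds with $\tau_j=\frac12n_j^{-1/2}$.

*Step 4: Failure of (R3).* By monotonicity, $\sum_s2^{s(1-a)}\delta_{2^s}^{-2\kappa}=\infty$. Choose $y_s\to\infty$ so slowly that $y_s\delta_{2^s}\to0$ and the series still diverges with $y_s\delta_{2^s}$ in place of $\delta_{2^s}$. Let $l(s)$ be the largest integer with $2^{-l(s)(p-2)}\ge y_s\delta_{2^s}$. Then $l(s)\to\infty$ and

$$
\sum_s2^{s(1-a)}2^{2\kappa(p-2)l(s)}=\infty.
$$

For each value $l\ge l_0$ taken by $l(\cdot)$, keep only the smallest $s$ with $l(s)=l$. The series still diverges: since $a>1$, the terms sharing a value of $l$ sum to at most a constant times the first one. We obtain increasing integers $s_j$ with distinct levels $l_j=l(s_j)$. With $n_j=2^{s_j}$ and $d_j=2^{-l_j(p-2)}$,

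$$
d_j/\delta_{n_j}\to\infty,\qquad\sum_jn_j^{1-a}d_j^{-2\kappa}=\infty.
$$

Take the single nonzero weight $u_{j,l_j}=\frac14$, and

$$
h_j=d_j^{1/\alpha},\quad R_j=2n_j,\quad\rho_j^0=0,\quad\rho_j^1=1-\zeta_j,\quad\zeta_j=\min\{\tfrac12,\ n_j^{-a}d_j^{-2\kappa}\}.
$$

Condition (B1) holds because the $l_j$ are distinct. We have $d_j/8\le\gamma_j\le d_j$, and the $h_j$ are distinct terms of a fixed geometric sequence, so (B2) holds. Since $\omega_j\le d_j^\kappa$, the sum in (B3) is at most

$$
\sum_{i\ge0}2^{-ia}\exp(-s/2^{i+1})\le Cs^{-a}.
$$

If $\epsilon_j=0$, chain $j$ is identically zero. If $\epsilon_j=1$, it vanishes at all times up to $2n_j$ with probability at least $\zeta_j(1-1/R_j)^{R_j-1}\ge\zeta_j/e$. We may thus take $\tau_j=\zeta_j/e$, and (5.6) holds. This proves that (a) implies (b). □

**Proof of Corollary 3.3.** The first assertion follows by inserting $n^{-\beta}$ into (R1)–(R3). Now let $\alpha=\nu=1$ and $\delta_n=(\log n/n)^{1/3}$ for $n\ge3$. Then (R1) means $p>4$, and (R2) means $a\ge4$. In that case $\kappa<4$, so $2\kappa/3<a-1$ and (R3) holds. □

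**Proof of Proposition 3.4.** (a) Take $\delta=h^\alpha+\sqrt{\log n/k}$, so that $b^{p-2}\le\delta$. Since $h\ge n^{-2/\nu}$ for large $n$, we have $\pi_n(\delta)\le n^{-2}$ when $a$ is large. The last assertion of Lemma 4.3 gives $\mathbb ED_{B_j}\le C\delta$. The rest of the proof of Theorem 3.1 does not use (A4) and applies unchanged.

(b) Take $b=k^{-1/4+\vartheta}$, with $\vartheta>0$ so small that $b^{p-2}\le k^{-1/2}$ and $kb^p\le n^{-1-\vartheta}$. This is possible because $\gamma(p/4-1)>1$. By (A3), outside an event of probability $O(n^{-1-\vartheta})$, no observation has both $U_i\le Qh$ and $|W_i|<b$. By Lemma 4.2, it suffices to show that $D_B=O_{a.co.}(\sqrt{\log n/k})$ for $B=\{1,\dots,n\}$.

Fix $q$ and $t\in\mathcal T$. Cut the centered sum $k(M_q(t)-\mathbb EM_q(t))$ into blocks of length $\lceil k^\vartheta\rceil$, the last one possibly shorter. The block sums are bounded by $4k^{1/2-\vartheta}$. By Lemma 4.3, their variances add up to at most $Ck$.

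Apply (4.2) to the odd and even blocks separately, with both signs and $y=C_4\sqrt{k\log n}$. For large $C_4$ and $n$, Bernstein's inequality bounds the independent term by $n^{-4}$. The remainder is at most $Cb^{-6}h^{-2}n^2k^{-\vartheta a}$, which is $O(n^{-4})$ for large $a$.

Now take a union bound over $n^2$ equally spaced points of $\mathcal T$. Between consecutive points, $M_q$ and its mean vary by at most $Cb^{-2}G^{-1}n^{-2}\le C/n$. This proves (b).

(c) Take i.i.d. pairs with law $P_*$ and $Z_i=z+X_i\theta$. Let $T$ be the k-NN radius and $L_i=L(U_i/T)$. By the Cauchy–Schwarz inequality, for any $j$ with $U_j\le T/2$,

$$
\widehat r_k^{\,2}\le\frac{\sum_iL_i}{\sum_iL_iW_i^{-2}}\le\frac{kW_j^2}{L(\frac12)}.
$$

So $\widehat r_k\le r_*/2$ as soon as such a $j$ has $W_j\le\frac12r_*\sqrt{L(\frac12)/k}$. Given $T$ and the indices of the $k-1$ nearer observations, these observations are independent. Each meets both requirements with probability at least $ck^{-p/2}$. Hence

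$$
\mathbb P(\widehat r_k\le r_*/2)\ge ck^{1-p/2}\ge c/n,
$$

which is not summable. □

## 6. Discussion

### 6.1. Methodological takeaways

Condition (R1) is already necessary for independent data, and it is the local form of the heavy-tailed rates in [10, 11]. Condition (R2) reflects regimes that switch many times within the sample. Condition (R3) reflects rare regimes that last for the whole sample. A tiny displacement of responses near zero changes $W^{-2}$ greatly, but is almost invisible to Lipschitz covariances.

The two difficulties therefore compound. For $\alpha=\nu=1$ and $p=a=3$, the critical exponent is $1/5$. Letting $a\to\infty$ gives $1/4$, while letting $p\to\infty$ gives $3/10$.

### 6.2. Limitations and extensions

The results are pointwise and the index is known. The optimal $k$ and $b$ depend on the model parameters. The constants are not optimized, and no numerical study is included. The converse uses two auxiliary Gaussian coordinates of the covariate, so it does not determine the rates in the smaller class of positively associated sequences.

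## 7. Conclusions

With a known index, power-law small-ball probabilities and (A1)–(A6) with $K$ large enough, conditions (R1)–(R3) describe exactly the nonincreasing pointwise almost complete rates of relative error regression under quasi-association. A block median of clipped k-NN estimators attains each of them. Estimating the index and choosing the tuning parameters from the data are not addressed here.

## References

1. F. Alshahrani, W. Bouabsa, Functional single-index k-nearest neighbor relative error regression under weak dependence, *AIMS Math.*, **11** (2026), 19127–19161.
2. F. Ferraty, P. Vieu, *Nonparametric functional data analysis: theory and practice*, Springer, 2006.
3. F. Ferraty, A. Peuch, P. Vieu, Modèle à indice fonctionnel simple, *C. R. Math.*, **336** (2003), 1025–1028.
4. H. Park, L. A. Stefanski, Relative-error prediction, *Stat. Probab. Lett.*, **40** (1998), 227–236.
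5. M. C. Jones, H. Park, K. I. Shin, S. K. Vines, S. O. Jeong, Relative error prediction via kernel regression smoothers, *J. Stat. Plann. Inference*, **138** (2008), 2887–2898.
6. J. Demongeot, A. Hamie, A. Laksaci, M. Rachdi, Relative-error prediction in nonparametric functional statistics: theory and practice, *J. Multivariate Anal.*, **146** (2016), 261–268.
7. I. Almanjahie, K. Aissiri, A. Laksaci, Z. Elmezouar, The k nearest neighbors smoothing of the relative error regression with functional regressor, *Commun. Stat.*, **51** (2022), 4196–4209.
8. F. Burba, F. Ferraty, P. Vieu, k-nearest neighbour method in functional nonparametric regression, *J. Nonparametric Stat.*, **21** (2009), 453–469.
9. S. Novo, G. Aneiros, P. Vieu, Automatic and location-adaptive estimation in functional single-index regression, *J. Nonparametric Stat.*, **31** (2019), 364–392.
10. A. Ben-Hamou, A. Guyader, On deviation probabilities in non-parametric regression with heavy-tailed noise, arXiv:2301.10498.
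11. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Stat.*, **44** (2016), 2695–2725.
12. A. Lovas, M. Tukora, Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.
13. Y. Gao, Y. Hou, Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343.
14. S. Bouka, Spatial functional k-nearest-neighbour regression under polynomial dependence, arXiv:2610.02921.
15. A. Bulinski, C. Suquet, Normal approximation for quasi-associated random fields, *Stat. Probab. Lett.*, **54** (2001), 215–226.
16. L. Douge, Théorèmes limites pour des variables quasi-associées hilbertiennes, *Ann. ISUP*, **54** (2010), 51–60.
17. W. Mechab, A. Laksaci, Nonparametric relative regression for associated random variables, *Metron*, **74** (2016), 75–97.
18. S. Bouzebda, A. Laksaci, M. Mohammedi, Single index regression model for functional quasi-associated time series data, *REVSTAT*, **20** (2022), 605–631.
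19. S. Bouzebda, A. Laksaci, M. Mohammedi, The k-nearest neighbors method in single index regression model for functional quasi-associated time series data, *Rev. Mat. Complut.*, **36** (2023), 361–391.
20. C. M. Newman, Normal fluctuations and the FKG inequalities, *Commun. Math. Phys.*, **74** (1980), 119–128.
21. P. Doukhan, S. Louhichi, Functional estimation of a density under a new weak dependence condition, *Scand. J. Stat.*, **28** (2001), 325–341.
22. G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu, Least squares regression with Markovian data: fundamental limits and algorithms, arXiv:2006.08916.
23. L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A distribution-free theory of nonparametric regression*, Springer, 2002.
24. J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications, *Ann. Math. Stat.*, **38** (1967), 1466–1474.
25. C. Houdré, V. Pérez-Abreu, D. Surgailis, Interpolation, correlation identities, and inequalities for infinitely divisible variables, *J. Fourier Anal. Appl.*, **4** (1998), 651–668.
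26. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, 2009.
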